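# Near-Optimal Vaccination Beyond Trees: Spectral Radius Minimization on Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to plan vaccination against a Susceptible-Infected-Susceptible (SIS) epidemic is *Spectral Radius Minimization* (SRM): remove $K$ vertices of the contact graph so that its largest eigenvalue becomes as small as possible. SRM can be solved on trees, but the published polynomial-time guarantees beyond trees overspend the budget by logarithmic factors. We give a polynomial-time approximation scheme for planar graphs, and more generally for graphs excluding any fixed minor. For every fixed $\delta>0$, it uses at most $(1+\delta)K$ vaccines, comes within a factor $1+\delta$ of the optimal spectral radius, and achieves a $1-\delta$ fraction of the optimal *decrease* in spectral radius, however small that decrease is. The algorithm is a local search on a penalized objective, and its analysis rests on a localization lemma for harmonic functions on minor-free graphs. We also settle the case of bounded treewidth, left open by the correction of a theorem of Elahi, Mürmann and Thiran. With no extra vaccines, additive precision $\varepsilon$ is achievable in time polynomial in $n$ and $1/\varepsilon$, whereas exact SRM is NP-hard already at treewidth two.

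## 1. Introduction

An SIS epidemic dies out quickly when the spectral radius of its contact graph is below the ratio of the recovery and infection probabilities (Wang et al., 2003; Ganesh et al., 2005). This makes the spectral radius a natural target for a limited stock of vaccines. Finding the best vertices to remove is NP-hard (Van Mieghem et al., 2011), so one asks which structural properties of a network allow near-optimal vaccination.

Elahi et al. (2025) proposed treewidth as such a property. Their method first learns the graph from infection data and then solves SRM on a tree decomposition. The conference version stated a polynomial running time for bounded treewidth. The revised version corrects this to $n^{O(K)}$, the order of exhaustive search, which leaves trees as the only class with a polynomial bound for all budgets.

We show that the original bound is unattainable unless $\mathrm P=\mathrm{NP}$. We also show that near-optimal vaccination is possible on a much larger family of networks.

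**Motivating Example.** Consider a disease moving between neighboring farms on a $\sqrt n\times\sqrt n$ grid, with $K\ll n$ vaccines. The treewidth is of order $\sqrt n$. Any $K$ removals leave an intact square of side $\Omega(\sqrt{n/K})$, so the spectral radius stays between $4-O(K/n)$ and $4$. Doing nothing is therefore within a factor $1+o(1)$ of optimal, and a useful guarantee has to concern the *decrease* in spectral radius. Cutting the grid into independent pieces does not help either: creating about $K$ pieces of equal size takes on the order of $\sqrt{nK}$ removals, far more than the budget.

**Vaccination Strategies.** Saha et al. (2015) come within a factor $1+\delta$ of a target spectral radius at a polylogarithmic multiple of the optimal cost. NetShield (Chen et al., 2016) and its recent refinement (Avena et al., 2026) aim at the decrease, also called the *eigendrop*, through proxies for it. For the analogous problem on Laplacians, Zhou et al. (2021) prove NP-hardness and give heuristics, and Clark et al. (2017) obtain an instance-dependent logarithmic bound on the number of removals. John et al. (2026) approximate a version defined by cuts. We know of no earlier approximation scheme for SRM on planar graphs.

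**Approximation Schemes.** Local search gives approximation schemes for geometric covering and packing (Mustafa & Ray, 2010; Chan & Har-Peled, 2012) and for clustering on minor-free graphs (Cohen-Addad et al., 2019). We follow the outline of those proofs, which split the difference between a local and a global optimum into small swaps. The difficulty here is that each removal changes the leading eigenvector everywhere, so the swaps interact. Turning a threshold into a covering penalty appears in Guillory & Bilmes (2011) and Chandrasekaran et al. (2025). One of our counting arguments uses the sampling method of Clarkson & Shor (1989).

**Original Contributions.**

- We give a deterministic approximation scheme for SRM on every class of graphs excluding a fixed minor. It controls both the spectral radius and the eigendrop (Section 3).
- We prove a localization lemma. On a minor-free graph with arbitrary weights, point potentials can be grouped into bounded blocks and confined to non-adjacent regions, at a small cost in energy (Section 3.3).
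- We show that exact SRM is NP-hard at treewidth two, and that every inverse-polynomial precision is achievable at bounded treewidth without exceeding the budget (Section 4).

## 2. Problem Formulation

We first recall the epidemic model and then define the optimization problem.

**SIS Infection Model.** Let $\mathcal G=(V,E)$ be a simple undirected graph with $n$ vertices, adjacency matrix $A$ and spectral radius $\rho(\mathcal G)$. In each round, an infected vertex infects each susceptible neighbor with probability $p_{\rm inf}$ and recovers with probability $p_{\rm rec}$. After $t$ rounds, the expected number of infected vertices is at most
$$n\,\bigl(1-p_{\rm rec}+p_{\rm inf}\,\rho(\mathcal G)\bigr)^t; \tag{1}$$
see Elahi et al. (2025, Appendix D).

**SRM Problem.** The graph is given, and a vaccinated vertex is removed. For a budget $1\le K<n$, the optimal value is
$$\lambda^*=\min_{|R|\le K}\rho(\mathcal G-R),$$
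and the optimal eigendrop is $\rho(\mathcal G)-\lambda^*$.

**Notation.** A graph is *$h$-minor-free* if it has no complete minor on $h$ vertices. We take $h\ge4$. Planar graphs are $5$-minor-free, and graphs of treewidth $\omega$ are $(\omega+2)$-minor-free. Two vertex sets *touch* if they intersect or an edge joins them.

A *Z-matrix* is a real symmetric matrix with nonpositive off-diagonal entries. Its graph has an edge for each nonzero off-diagonal entry. For a matrix $N$, we write $N(f,g)=f^\top Ng$ and $N(f)=N(f,f)$. For vectors, inequalities, quotients, absolute values, positive parts $f_+$, maxima $f\vee g$ and minima $f\wedge g$ are coordinatewise. The norm is Euclidean, $\mathbf 1_v$ is the unit vector at $v$, and $\triangle$ denotes symmetric difference.

## 3. Vaccinating Minor-Free Graphs

We state our main result first and then develop the algorithm. All missing proofs are in Appendix A.

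**Theorem 3.1 (Approximation Scheme).** *Fix $h$ and $\delta\in(0,1)$. There is a deterministic polynomial-time algorithm that, given an $h$-minor-free graph $\mathcal G$ and a budget $K$, returns $R\subseteq V$ with $|R|\le(1+\delta)K$ and*
$$\rho(\mathcal G-R)\le\lambda^*+\delta\min\{\lambda^*,\ \rho(\mathcal G)-\lambda^*\}.$$

**Corollary 3.1.** *If some $K$ removals bring the spectral radius to at most $(1-2\delta)p_{\rm rec}/p_{\rm inf}$, then the epidemic on $\mathcal G-R$ has expected extinction time $O(\log n/(\delta p_{\rm rec}))$.*

*Proof.* We have $\rho(\mathcal G-R)\le(1-\delta)p_{\rm rec}/p_{\rm inf}$. By (1), the epidemic survives $t$ rounds with probability at most $\min\{1,n(1-\delta p_{\rm rec})^t\}$. Sum over $t$. ∎

**Remark 3.1.** When $\lambda^*=0$, the output must be a vertex cover. Vertex cover is NP-hard on planar graphs (Garey & Johnson, 1979) and has no approximation scheme on general graphs unless $\mathrm P=\mathrm{NP}$ (Håstad, 2001). So Theorem 3.1 needs both the extra $\delta K$ vaccines and a restriction on the graph.

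We work with an arbitrary rational Z-matrix $B\succeq0$ indexed by $V$. Define
$$\gamma(R)=\min\{B(f):\|f\|=1,\ f=0\text{ on }R\},\qquad\gamma(V)=\infty.$$
For SRM we take $B=(\bar\rho I-A)/t$, where $\bar\rho$ is just above $\rho(\mathcal G)$ and $t$ is a guess for the optimal eigendrop. Then $\gamma(R)=(\bar\rho-\rho(\mathcal G-R))/t$. Scaled weighted Laplacians are also allowed. A guess that is not too large gives the following property.

**Assumption 3.1.** Some set $O$ with $|O|\le K$ has $\gamma(O)\ge1$.

### 3.1 A Penalty for Residual Spread

Fix a rational $\varepsilon\in(0,1/4]$ and put
$$\theta=\varepsilon^3/18,\qquad H=B+I,\qquad M=B-(1-\varepsilon)I.$$
We compute the following vectors once.

- The positive rational vector $b$ satisfies $(H^{-1})_{vv}\le b_v^2\le2(H^{-1})_{vv}$.
- The vector $z^\circ$ is the coordinatewise largest one with $0\le z^\circ\le b$ and $Mz^\circ\le0$.
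- We set $z=H^{-1}(2z^\circ+\frac1n\mathbf 1)$ and $a=b\wedge z$.

Intuitively, $b_v$ is the amplitude at which removing $v$ is worth one unit of energy, and $z$ is an envelope of all modes that need to be suppressed. Call $f$ *admissible for $R$* if $0\le f\le a$ and $f=0$ on $R$. Define
$$J(f)=2\theta\langle z,f\rangle-M(f),\qquad\Phi(R)=\max_{f\text{ admissible for }R}J(f),\qquad F(R)=|R|+\frac4\varepsilon\Phi(R).$$
Although $J$ need not be concave, a linear program computes $\Phi$.

**Lemma 3.1.** *Among the vectors admissible for $R$ with $Mf\le\theta z$, there is a coordinatewise largest one, $f^R$, and $J(f^R)=\Phi(R)$. The vector $\mu^R=\theta z-Mf^R\ge0$ vanishes at every $v\notin R$ with $f^R_v<a_v$.*

The next lemma shows that minimizing $F$ solves our problem.

**Lemma 3.2.**

1. *Under Assumption 3.1, $H(z)\le81K/\varepsilon^2$ and $F(O)\le(1+\varepsilon)K$.*
2. *If $\gamma(R)<1-2\varepsilon$, then $F(R\cup\{v\})\le F(R)-1$ for some vertex $v$.*

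### 3.2 The Influence of a Swap

Fix a set $L$, and write $f=f^L$ and $\mu=\mu^L$. Swapping a set $P$ replaces $L$ by $L\triangle P$ and changes the maximizer by
$$d_P=f^{L\triangle P}-f.$$
The linear term in $J$ lets us control all these changes with one positive definite Z-matrix,
$$Q=M+\operatorname{diag}(\mu/y),\qquad y=f+\tfrac\theta4z.$$
From now on, $c$ denotes a positive constant that depends only on $\varepsilon$ and may change between occurrences.

**Lemma 3.3.** *Under Assumption 3.1, the following hold for all $L,P\subseteq V$.*

1. *$c^{-1}H\preceq Q\preceq cH$, $\ H(f)\le cK$, and $H^{-1}(\mu)\le cK$.*
2. *$(Q|d_P|)_v\le0$ for all $v\notin P$.*
3. *$\Phi(L\triangle P)-\Phi(L)+Q(d_P)\le\frac6\theta\sum_{s\in P\cap L}\mu_sa_s$.*

By the second statement, the effect of a swap is dominated by point potentials at the swapped vertices.

### 3.3 Localization

Point potentials typically have full support, and each may interact weakly with very many others. The following lemma separates them nonetheless. Its bound on the block size does not depend on the weights.

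**Lemma 3.4 (Localization).** *For every $h$ and $\sigma\in(0,1)$ there is an integer $r\ge1$ with the following property. Let $Q\succ0$ be a Z-matrix whose graph is $h$-minor-free, let $Z\subseteq V$, and put*
$$u_s=\frac{Q^{-1}\mathbf 1_s}{\sqrt{(Q^{-1})_{ss}}},\qquad U=\sum_{s\in Z}u_s.$$
*Then there are a set $X\subseteq Z$ with $|X|\le\sigma Q(U)$, a partition of $Z\setminus X$ into blocks $P$ of size at most $r$, pairwise non-touching sets $V_P\supseteq P$, and vectors $e_P\ge0$ such that*
$$e_P=\sum_{s\in P}u_s\ \text{ outside }V_P,\qquad\sum_PQ(e_P)\le\sigma Q(U).$$

### 3.4 Vaccination Algorithm and Guarantee

**Algorithm Overview.** Algorithm 1 starts with every vertex vaccinated and applies small swaps as long as they reduce $F$.

> **Algorithm 1** `SwapVac`
>
> **Input:** Z-matrix $B\succeq0$, accuracy $\varepsilon$, swap size $r$
>
> 1. Compute $b$, $z^\circ$, $z$ and $a$.
> 2. Set $L\leftarrow V$.
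> 3. **While** some $P$ with $|P|\le r$ has $F(L\triangle P)<F(L)-\varepsilon/n$, set $L\leftarrow L\triangle P$.
> 4. **Return** $L$.

**Theorem 3.2 (Vaccination Guarantee).** *For every $h$ and $\varepsilon$ there is an $r$ for which the output of `SwapVac` has the following properties. It always satisfies $\gamma(L)\ge1-2\varepsilon$. If the graph of $B$ is $h$-minor-free and Assumption 3.1 holds, then also $|L|\le(1+3\varepsilon)K$.*

To prove this, we split the difference between $L$ and a minimizer of $F$ into the blocks of Lemma 3.4. After truncation, the effects of these swaps no longer interact, and they add up to a test vector for the minimizer. Theorem 3.1 follows by trying all guesses $t$ and treating high-degree vertices separately.

**Computational Complexity.** Since $F(V)=n$ and $F\ge0$, there are at most $n^2/\varepsilon$ swaps. Finding one requires at most $(n+1)^r$ linear programs of polynomial size. Our bound on $r$ grows extremely fast in $1/\varepsilon$, so we make no claim of practical efficiency.

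## 4. Vaccinating Graphs of Bounded Treewidth

We now forbid extra vaccines. As in Elahi et al. (2025), solving SRM to precision $\varepsilon$ means finding $R$ with $|R|\le K$ and $\rho(\mathcal G-R)\le\lambda^*+\varepsilon$. On trees, their algorithm does this in time polynomial in $n$ and $\log(1/\varepsilon)$. That bound does not extend to the next value of the treewidth.

**Theorem 4.1.** *Given a graph of treewidth two and integers $K$ and $\lambda$, it is NP-hard to decide whether $\lambda^*\le\lambda$. Unless $\mathrm P=\mathrm{NP}$, SRM on these graphs cannot be solved to precision $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.*

The reduction uses unweighted graphs and encodes the integers of a Partition instance as electrical conductances. It needs exponentially fine precision, and the next result shows that this is the only obstacle.

**Theorem 4.2.** *On graphs of treewidth $\omega\ge1$, SRM can be solved to precision $\varepsilon\in(0,1)$ in time $(n/\varepsilon)^{O(\omega)}$, for every budget $K$.*

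**Algorithm Overview.** Instead of storing removal sets, the dynamic program searches for a vector of small integers that certifies the eigenvalue bound. Its zero entries are the vaccinated vertices.

**Remark 4.1.** The `Greedy` heuristic of Elahi et al. (2025), which repeatedly removes the vertex giving the largest decrease, has no comparable guarantee even on trees. Take $K=2$ and two stars with $d$ leaves each, and give their centers one new common neighbor. Removing that neighbor leaves spectral radius $\sqrt d$, while any other removal leaves at least $\sqrt{d+1}$. So `Greedy` removes it first and then leaves one star intact. It lowers the spectral radius from $\sqrt{d+2}$ to $\sqrt d$, whereas removing both centers gives $0$.

## 5. Conclusion

Exact spectral vaccination is tractable on trees and becomes NP-hard at treewidth two. Near-optimal vaccination extends much further: to bounded treewidth with the same budget, and to all minor-free graphs with a $1+\delta$ multiple of it.

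Our results concern a known graph and the removal of vaccinated vertices. We leave open whether $(1+\delta)K$ vaccines can reach $\lambda^*$ exactly on planar graphs in polynomial time, and whether the exponent of the running time can be made independent of $\delta$.

## A. Additional Proofs

### A.1 Standard Facts

We use two published results about an $h$-minor-free graph with $m$ vertices.

- **(G1)** It has at most $\kappa m$ edges, where $\kappa\ge1$ depends only on $h$ (Mader, 1967).
- **(G2)** For each $k\ge1$, one can delete $O_h(m/\sqrt k)$ vertices so that every component has at most $k$ vertices (Alon et al., 1990).

We also use the following properties of a Z-matrix $N$.

- **(Z1)** $N(f\vee g)+N(f\wedge g)\le N(f)+N(g)$, by rearrangement in each off-diagonal term. If $N\succeq0$, this gives $N(f\vee g)\le N(f)+N(g)$ and $N(f_+)\le N(f)$.
- **(Z2)** If $Nf\le p$ and $Ng\le p$, then $N(f\vee g)\le p$, because raising other coordinates can only lower $(Nf)_v$. Likewise, $Nf\ge0$ and $Ng\ge0$ imply $N(f\wedge g)\ge0$.
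- **(Z3)** For $y>0$, we have $N\succeq\operatorname{diag}(Ny/y)$. The difference of the two forms is $\sum_{u<v}|N_{uv}|y_uy_v(f_u/y_u-f_v/y_v)^2$.
- **(Z4)** If $N\succ0$ and $N\varphi\le0$ outside $P$, then every component of $\{\varphi>0\}$ in the graph of $N$ meets $P$. Otherwise, the restriction $\psi$ of $\varphi$ to such a component would have $N(\psi)\le0$. Taking $P=\emptyset$ shows that $N^{-1}$ has nonnegative entries.

By (Z2), the vector $z^\circ$ exists, and it is found by maximizing the sum of its coordinates. Since $Hz^\circ\le2z^\circ$, property (Z4) gives
$$z>0,\qquad Hz\ge0,\qquad z^\circ\le a\le z.$$
The minimum of $H(d)$ subject to $d_v=b_v$ is $b_v^2/(H^{-1})_{vv}\in[1,2]$. It is attained at a multiple of the nonnegative vector $H^{-1}\mathbf 1_v$.

**Lemma A.1 (Truncation).** *Let $e\ge0$ and $\hat d=\operatorname{sign}(d)\,(|d|-e)_+$. For $N\in\{M,H\}$,*
$$N(\hat d)\le N(d)+4\sqrt{H(d)H(e)}+2H(e).$$

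*Proof.* Write $d=d_+-d_-$. Then $B(d)=B(d_+)+B(d_-)-2B(d_+,d_-)$. The term $-2B(d_+,d_-)$ is nonnegative and can only decrease under truncation. By (Z1),
$$B\bigl((d_\pm-e)_+\bigr)\le B(d_\pm-e)\le B(d_\pm)+2\sqrt{B(d)B(e)}+B(e).$$
Hence $B(\hat d)\le B(d)+4\sqrt{B(d)B(e)}+2B(e)$. Also $0\le\|d\|^2-\|\hat d\|^2\le2\|d\|\|e\|$. Combine these bounds by Cauchy–Schwarz. ∎

### A.2 Penalty Results

*Proof of Lemma 3.1.* The set in question is compact, contains $0$, and is closed under maxima by (Z2). So $f^R$ exists.

Let $g$ maximize $J$ over all admissible vectors. If $g_v>0$, optimality gives $(Mg)_v\le\theta z_v$. If $g_v=0$, then $(Mg)_v\le0$. Thus $g\le f^R$, and
$$J(f^R)-J(g)=\bigl\langle f^R-g,\ (\theta z-Mg)+(\theta z-Mf^R)\bigr\rangle\ge0.$$
So $f^R$ is a maximizer. The last assertion is its first-order optimality condition. ∎

*Proof of Lemma 3.2.* (1) For each $o\in O$, take a nonnegative vector with value $b_o$ at $o$ and $H$-energy at most $2$. Their maximum $u$ has $H(u)\le2K$ by (Z1). The vector $(z^\circ-u)_+$ vanishes on $O$, and $M(z^\circ)\le0$. Therefore
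$$\|z^\circ\|\le\|(z^\circ-u)_+\|+\|u\|\le\sqrt{B(z^\circ)}+\sqrt{B(u)}+\|u\|\le\sqrt{1-\varepsilon}\,\|z^\circ\|+2\sqrt K.$$
This gives $\|z^\circ\|\le4\sqrt K/\varepsilon$. Since $H\succeq I$,
$$\|z\|^2\le H(z)\le(2\|z^\circ\|+1)^2\le81K/\varepsilon^2.$$
A vector $f$ vanishing on $O$ has $M(f)\ge\varepsilon\|f\|^2$. So $\Phi(O)\le\theta^2\|z\|^2/\varepsilon$, and $\frac4\varepsilon\Phi(O)\le\varepsilon^2K$.

(2) Put $\gamma=\gamma(R)$. By Perron–Frobenius, there is a nonzero $\varphi\ge0$ vanishing on $R$ with $B\varphi\le\gamma\varphi$. Scale it so that $\varphi\le b$, with equality at some vertex $v$. Since $M\varphi\le0$, we have $\varphi\le z^\circ\le a$.

Let $g=f^{R\cup\{v\}}$ and $d=\varphi-\varphi\wedge g$. Then $0\le d\le\varphi$ and $d_v=b_v$. The vector $\varphi\vee g$ is admissible for $R$, so (Z1) gives
$$\begin{aligned}
\Phi(R)-\Phi(R\cup\{v\})&\ge J(\varphi)-J(\varphi-d)\ \ge\ M(d)-2M(\varphi,d)\\
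&\ge\bigl(B(d)-\gamma\|d\|^2\bigr)+(1-\varepsilon-\gamma)\|d\|^2.
\end{aligned}$$
The first bracket is nonnegative because $d$ vanishes on $R$. The right side is therefore at least
$$\tfrac\varepsilon2\bigl(B(d)-\gamma\|d\|^2\bigr)+\varepsilon\|d\|^2\ge\tfrac\varepsilon2H(d)\ge\tfrac\varepsilon2.$$
Adding $v$ thus changes $F$ by at most $1-2=-1$. ∎

### A.3 Influence Results

*Proof of Lemma 3.3.* (1) From $Hz\ge0$ we get $Mz\ge-2z$. As $y\le2z$,
$$Qy=\theta z+\tfrac\theta4Mz\ge\tfrac\theta2z\ge\tfrac\theta4y.$$
By (Z3), $Q\succeq\frac\theta4I$. Hence $H\preceq Q+2I\preceq(1+8/\theta)Q$.

For the other direction, let $w=2z-f$, so that $z\le w\le2z$. We have the identity
$$\mu=\theta z+(2-\varepsilon)f-Hf. \tag{2}$$
It gives $Hw\ge-Hf\ge\mu-3w$, so (Z3) yields $\operatorname{diag}(\mu/w)\preceq4H$. Since $y\ge\theta w/8$, we obtain $Q\preceq(1+32/\theta)H$.

Finally, $M(f)\le\theta\langle z,f\rangle$ implies $H(f)\le3\|z\|^2$. By (2), $\sqrt{H^{-1}(\mu)}\le3\|z\|+\sqrt{H(f)}$. Now apply Lemma 3.2(1).

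(2) Write $d=d_P$ and let $v\notin P$. If $d_v=0$, the claim is immediate. Otherwise, $v$ lies in neither $L$ nor $L\triangle P$, and there are two cases.

- If $d_v>0$, then $f_v<a_v$, so $\mu_v=0$. Hence $(Q|d|)_v\le(Md)_v=-\mu^{L\triangle P}_v\le0$.
- If $d_v<0$, then $f^{L\triangle P}_v<a_v$, so $\mu_v^{L\triangle P}=0$ and $(M|d|)_v\le-(Md)_v=-\mu_v$. Since $|d_v|\le f_v\le y_v$, again $(Q|d|)_v\le0$.

(3) Expanding $J$ around $f$ gives
$$\Phi(L\triangle P)-\Phi(L)=2\langle\mu,d\rangle-M(d)=\sum_v\mu_v\Bigl(2d_v+\frac{d_v^2}{y_v}\Bigr)-Q(d). \tag{3}$$
A summand with $d_v\le0$ is nonpositive, because $|d_v|\le y_v$. If $d_v>0$ and $\mu_v>0$, then $v\in P\cap L$. In that case $d_v\le a_v\le4y_v/\theta$, so the summand is at most $6\mu_va_v/\theta$. ∎

### A.4 Localization Results

Throughout this subsection, we use the notation of Lemma 3.4. Define the *share* of $s\in Z$ by $p_s=u_s/U$, with $p_s=0$ where $U=0$.

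Subdivide each edge of the graph of $Q$ once. The resulting graph $\mathcal G'$ is still $h$-minor-free. At each new midpoint, define $p_s$ as the average of its values at the two endpoints. Then $\sum_sp_s\le1$ on $\mathcal G'$. Since $Qu_s$ is nonnegative and supported at $s$, property (Z4) gives the following.

> **(C)** For any coefficients $\beta_{s'}\ge0$, the set $\{p_s>\sum_{s'\ne s}\beta_{s'}p_{s'}\}$ is either empty, or connected and contains $s$.

This holds in the original graph and, by the averaging rule, also in $\mathcal G'$.

For $\eta\in(0,1)$, let $R_s=\{v\in V:p_s(v)>\eta\}$. The *region* $R'_s$ consists of $R_s$ and the midpoints of all edges incident to it. It is connected in $\mathcal G'$, and $p_s>\eta/2$ throughout it. The *touching graph* on $Z$ joins $s$ and $s'$ if $R_s$ and $R_{s'}$ touch, or equivalently if their regions intersect.

**Claim A.1.** *The touching graph has at most $24(\kappa+1)|Z|/\eta$ edges.*

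*Proof.* Sample each element of $Z$ independently with probability $q=\eta/12$, and let $S$ be the sum of the sampled shares. For sampled $s$ and $s'$, define subsets of $\mathcal G'$ by
$$C_s=\{p_s>S/2\},\qquad C_{ss'}=\{p_s+p_{s'}>3S/4\}.$$
The sets $C_s$ are disjoint. By (C), each nonempty one is connected and contains $s$. For distinct sampled elements, adding the defining inequalities shows that
$$C_{s_1s_2}\cap C_{s_3s_4}=\emptyset,\qquad C_{s_1s_2}\cap C_{s_3}=\emptyset,\qquad C_{s_1s_2}\cap C_{s_1s_3}\subseteq C_{s_1}. \tag{4}$$

For each edge $ss'$ of the touching graph, fix in advance a vertex $x\in R'_s\cap R'_{s'}$. Call the edge *good* if both ends are sampled and $T=S-p_s-p_{s'}$ satisfies $T(x)\le\eta/6$. Given that both ends are sampled, $T(x)$ has mean at most $q$. By Markov's inequality, the edge is good with probability at least $q^2/2$.

For a good edge, $x$ lies in both $\{p_s>3T\}$ and $\{p_{s'}>3T\}$. These sets are contained in $C_{ss'}$, so (C) provides a path from $s$ to $s'$ inside $C_{ss'}$.

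Discard the sampled elements that lie on at most one good edge. By (4), every remaining $s$ belongs to $C_s$. Shorten the path of each remaining good edge so that it runs from $C_s$ to $C_{s'}$ with its interior outside both. By (4), these interiors are pairwise disjoint and avoid all the sets $C_{s''}$. The remaining good edges therefore form a minor of $\mathcal G'$.

By (G1), there are at most $\kappa+1$ good edges per sampled element. If the touching graph has $m$ edges, taking expectations gives $mq^2/2\le(\kappa+1)q|Z|$. ∎

**Claim A.2.** *There is an integer $r(\eta)\ge1$, depending only on $h$, $\sigma$ and $\eta$, such that deleting at most $\sigma|Z|/2$ vertices of the touching graph leaves components of size at most $r(\eta)$.*

*Proof.* By Claim A.1, deleting at most $\sigma|Z|/4$ vertices leaves maximum degree at most some $D=D(h,\sigma,\eta)$. Empty regions are isolated and can be ignored. Color the remaining regions with $D+1$ colors so that regions of the same color are disjoint.

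We partition their union into connected *cells*, processing the regions one color at a time. If a region contains no assigned vertex, it becomes a new cell. Otherwise, we grow the existing cells along edges inside the region until it is covered.

After $i$ colors, each cell is covered by regions within distance $i-1$ of its founding region in the remaining touching graph. So each cell meets at most $D'=(D+1)^{D+1}$ regions.

Contracting the cells gives an $h$-minor-free graph with at most $|Z|$ vertices. By (G2), we can delete at most $\sigma|Z|/(4D')$ cells and leave components with at most $k=k(h,\sigma,\eta)$ cells. Delete also the regions meeting a deleted cell, of which there are at most $\sigma|Z|/4$.

Each surviving region lies within one component of cells, and intersecting regions lie within the same one. Take $r(\eta)=kD'$. ∎

*Proof of Lemma 3.4.* Put
$$k_s=Q(u_s,U)=1/p_s(s)\ge1,\qquad\pi_s(s')=Q(u_s,u_{s'})/k_s.$$
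Each $\pi_s$ is a probability vector on $Z$, and $\sum_sk_s=Q(U)\ge|Z|$.

Let $\eta\le\sigma/2$, to be chosen below. Let $X$ contain the elements deleted in Claim A.2 and those with $p_s(s)\le\eta$. There are at most $\eta Q(U)$ of the latter, so $|X|\le\sigma Q(U)$. The blocks are the components of the touching graph on $Z\setminus X$. Set
$$V_P=\bigcup_{s\in P}R_s,\qquad e_s=u_s\wedge\eta U,\qquad e_P=\sum_{s\in P}e_s.$$
The sets $V_P\supseteq P$ do not touch, and $e_P=\sum_{s\in P}u_s$ outside $V_P$. It remains to bound the energy.

By (Z2), $Qe_{s'}\ge0$. Also $Qu_s\ge0$. Hence
$$Q(e_s,e_{s'})\le Q(u_s,e_{s'})\le\min\{Q(u_s,u_{s'}),\ \eta Q(u_s,U)\}=k_s\min\{\pi_s(s'),\eta\}.$$
Fix $s$ and sum $\min\{\pi_s(s'),\eta\}$ over $s'$ in its block.

- At most $\sigma/(3\eta)$ terms have $\pi_s(s')\ge3\eta/\sigma$, and they contribute at most $\sigma/3$.
- The terms with $\pi_s(s')\le\sigma/(3r(\eta))$ also contribute at most $\sigma/3$.

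Let $\mathcal I(\eta)$ be the open interval $\bigl(\sigma/(3r(\eta)),\,3\eta/\sigma\bigr)$. We have shown that
$$\sum_PQ(e_P)\le\frac{2\sigma}3Q(U)+\sum_{s,s'\in Z:\ \pi_s(s')\in\mathcal I(\eta)}k_s\pi_s(s').$$

Define $\eta_1=\sigma/2$ and $\eta_{i+1}=\min\{\eta_i,\ \sigma^2/(9r(\eta_i))\}$. The intervals $\mathcal I(\eta_i)$ are disjoint, and the weights $k_s\pi_s(s')$ sum to $Q(U)$. So for some $i\le\lceil3/\sigma\rceil$, the last sum is at most $\sigma Q(U)/3$. Choose $\eta=\eta_i$, and let $r$ be the largest of the first $\lceil3/\sigma\rceil$ values $r(\eta_i)$. ∎

### A.5 Proof of Theorem 3.2

The bound on $\gamma(L)$ follows from Lemma 3.2(2). For the size bound, let $W$ minimize $F$ and put $Z=L\triangle W$. We use $f$, $\mu$, $Q$ and $d_P$ as in Section 3.2, and $u_s$ and $U$ as in Lemma 3.4. Let $r$ be given by that lemma for a small $\sigma$, to be fixed at the end. The constants $c$ do not depend on $\sigma$ or $r$.

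**Total Energy.** Removing $s\in L$ lowers $F$ by at most $\varepsilon/n\le1/2$. So $\Phi(L\setminus\{s\})-\Phi(L)\ge\varepsilon/8$, and Lemma 3.3(3) gives $1/b_s\le c\mu^L_s$. The same argument applies to $W$.

Let $g=\sum_{s\in Z}\mathbf 1_s/\sqrt{(Q^{-1})_{ss}}$, so that $U=Q^{-1}g$. Lemma 3.3(1) now gives $0\le g\le c(\mu^L+\mu^W)$. Since $Q^{-1}$ has nonnegative entries,
$$|Z|\le Q(U)=Q^{-1}(g)\le c\,H^{-1}(\mu^L+\mu^W)\le cK.$$

Apply Lemma 3.4. For each block, local optimality gives $\Phi(L\triangle P)-\Phi(L)\ge-|P|$. By Lemma 3.3(3) and $\langle\mu,z\rangle^2\le H^{-1}(\mu)H(z)$,
$$\sum_PH(d_P)\le c\bigl(|Z|+\langle\mu,z\rangle\bigr)\le cK. \tag{5}$$

**Truncating the Swaps.** By Lemma 3.3(1), there is a constant $c_0=c_0(\varepsilon)$ with $b_s\le c_0u_s(s)$ for all $s$. Since $|d_P|\le b$, Lemma 3.3(2) and (Z4) imply $|d_P|\le c_0\sum_{s\in P}u_s$ everywhere. Therefore
$$\hat d_P=\operatorname{sign}(d_P)\,(|d_P|-c_0e_P)_+$$
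is supported in $V_P$.

Let $e$ be the maximum of $0$, all the vectors $c_0e_P$, and all $c_0u_x$ with $x\in X$. Since $Q(u_x)=1$, property (Z1) and Lemma 3.4 give
$$H(e)\le c\Bigl(|X|+\sum_PH(e_P)\Bigr)\le c\sigma K. \tag{6}$$

As in Appendix A.3, $\mu_v>0$ and $(d_P)_v>0$ can both hold only for $v\in P\cap L$. The blocks are disjoint, so
$$\sum_P\langle\mu,d_P-\hat d_P\rangle\le\langle\mu,e\rangle\le\sqrt{H^{-1}(\mu)H(e)}\le c\sqrt\sigma K. \tag{7}$$
Lemma A.1, (5), (6) and Cauchy–Schwarz also give
$$\sum_PM(\hat d_P)\le\sum_PM(d_P)+c\sqrt\sigma K,\qquad\sum_PH(\hat d_P)\le cK. \tag{8}$$

**Combining the Swaps.** Put $\tilde f=f+\sum_P\hat d_P$. The supports do not touch, so there are no cross terms between blocks. In particular, $H(\tilde f)\le cK$. By (3), (7) and (8),
$$\sum_P\bigl(\Phi(L\triangle P)-\Phi(L)\bigr)\le J(\tilde f)-\Phi(L)+c\sqrt\sigma K. \tag{9}$$

On $V_P$, the vector $\tilde f$ lies between $f$ and $f^{L\triangle P}$, and outside these sets it equals $f$. So $0\le\tilde f\le a$. We check that $\tilde f\le e$ on $W$.

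- On $W\cap L$, the vectors $f$ and $f^{L\triangle P}$ all vanish, and hence so does $\tilde f$.
- On $W\cap X$, we have $\tilde f\le b\le e$.
- On $W\cap P$, we have $d_P=-f$, so $\tilde f=f\wedge c_0e_P\le e$.

Thus $(\tilde f-e)_+$ is admissible for $W$. By Lemma A.1, (6) and $\langle z,e\rangle\le c\sqrt\sigma K$,
$$J(\tilde f)\le J\bigl((\tilde f-e)_+\bigr)+c\sqrt\sigma K\le\Phi(W)+c\sqrt\sigma K. \tag{10}$$

**Counting Vaccines.** There are at most $n$ blocks, and no block swap lowers $F$ by more than $\varepsilon/n$. Also $\sum_P(|L\triangle P|-|L|)\le|W|-|L|+|X|$. Together with (9) and (10), this yields
$$-\varepsilon\le\sum_P\bigl(F(L\triangle P)-F(L)\bigr)\le F(W)-F(L)+c\sqrt\sigma K.$$
Choose $\sigma$ with $c\sqrt\sigma\le\varepsilon$. Since $F(W)\le F(O)\le(1+\varepsilon)K$, we conclude that $|L|\le F(L)\le(1+3\varepsilon)K$. ∎

### A.6 Proof of Theorem 3.1

**Precision.** The nonzero eigenvalues of a symmetric integer matrix multiply to a nonzero integer. If the matrix has order $m$ and norm at most $\Lambda\ge1$, each of them therefore has absolute value at least $\Lambda^{-m}$.

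Apply this to $A_1\otimes I-I\otimes A_2$, where $A_1$ and $A_2$ are adjacency matrices of subgraphs of $\mathcal G$. Their spectral radii are either equal or differ by at least $\tau=(2n)^{-n^2}$. In particular, they can be compared exactly in polynomial time.

**Eigendrop Guarantee.** Fix a positive rational $\varepsilon\le\delta/6$, and compute a rational $\bar\rho\in[\rho(\mathcal G),\rho(\mathcal G)+\tau]$. Run `SwapVac` on $B=(\bar\rho I-A)/t$ for $t=(n+1)(1-\varepsilon)^j$, $j=0,1,\dots$, up to and including the first value below $\tau$. Among the outputs of size at most $(1+\delta)K$, return the one with the largest $t$. If there is none, return $\emptyset$.

If $\lambda^*=\rho(\mathcal G)$, any output is good enough. Otherwise, $\xi=\bar\rho-\lambda^*$ satisfies $\tau\le\xi\le2(\rho(\mathcal G)-\lambda^*)$. Some guess lies in $[(1-\varepsilon)\xi,\xi]$, and it satisfies Assumption 3.1. By Theorem 3.2, the selected guess is at least this large, and
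$$\rho(\mathcal G-R)\le\bar\rho-(1-2\varepsilon)(1-\varepsilon)\xi\le\lambda^*+\delta\bigl(\rho(\mathcal G)-\lambda^*\bigr). \tag{11}$$

**Multiplicative Guarantee.** Let $O$ be optimal, and put $D=\lceil\kappa(1+2/\delta)\rceil$ and $\Lambda=\lfloor(\lambda^*)^2\rfloor+D$. Let $S$ be the set of vertices of degree greater than $\Lambda$.

Degrees in $\mathcal G-O$ are at most $(\lambda^*)^2$, so each vertex of $S\setminus O$ has more than $D$ neighbors in $O$. By (G1), $D|S\setminus O|\le\kappa(|S\setminus O|+K)$. Hence $|S\setminus O|\le\delta K/2$.

Again by (G1), the graph $\mathcal G-S$ has an orientation with outdegrees at most $2\kappa$. Its adjacency matrix is thus $N+N^\top$, where $N$ has row sums at most $2\kappa$ and column sums at most $\Lambda$. As in Hayes (2006), this gives
$$\rho(\mathcal G-S)\le2\sqrt{2\kappa\Lambda}\le C\max\{\lambda^*,1\},\qquad C=2\sqrt{2\kappa(D+1)}.$$

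Run the eigendrop algorithm on $\mathcal G-S$ with budget $K'=|O\setminus S|$ and accuracy $\delta/(2C)$. Call its output $R'$, taking $R'=\emptyset$ if $K'=0$ and $R'=V\setminus S$ if $K'\ge|V\setminus S|$. The optimum of this instance is at most $\lambda^*$. So $R=S\cup R'$ satisfies
$$|R|\le(1+\delta)K,\qquad\rho(\mathcal G-R)\le\lambda^*+\tfrac\delta2\max\{\lambda^*,1\}.$$
The spectral radius of a graph is either $0$ or at least $1$. Hence $\rho(\mathcal G-R)\le(1+\delta)\lambda^*$.

The algorithm tries every degree threshold in $\{0,\dots,n\}$ and every $K'\le K$. Among the resulting sets of size at most $(1+\delta)K$ and the set in (11), it returns one with the smallest spectral radius. ∎

### A.7 Proof of Theorem 4.1

We reduce from Partition with positive integers $w_1,\dots,w_m<4^D$ of total $2\cdot4^D$. This case is NP-hard by a reduction from Subset Sum (Garey & Johnson, 1979). Given total $S$ and target $0<T<S$, choose $4^D>S$ and add the two items $4^D-T$ and $4^D-S+T$. Write $c_i=w_i/4^D$, so that $\sum_ic_i=2$.

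**From Networks to Unweighted Graphs.** Take a *core* graph with integer potentials $j_v$ and positive heights $y_v$, where adjacent heights have ratio $\frac12$, $1$ or $2$. Let $\lambda$ be an even integer with $\lambda\ge2\deg(v)+|j_v|$ for all $v$. Attach to each core vertex $v$ exactly
$$\lambda\Bigl(\lambda-j_v-\sum_{u\sim v}y_u/y_v\Bigr)$$
leaves, where the sum is over core neighbors. This number is a nonnegative integer.

For a vector $x$ on the resulting unweighted graph, put $f_v=x_v/y_v$ on the core. Completing the square at each leaf $\ell$, with parent $v(\ell)$, gives
$$x^\top(\lambda I-A)x=\sum_{\text{core edges }uv}y_uy_v(f_u-f_v)^2+\sum_vj_vy_v^2f_v^2+\lambda\sum_\ell\Bigl(x_\ell-\frac{x_{v(\ell)}}\lambda\Bigr)^2. \tag{12}$$
So a core edge acts as a conductance $y_uy_v$. Moreover, $\rho(\mathcal G-R)\le\lambda$ holds exactly when (12) is nonnegative for all $x$ vanishing on $R$.

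**Wires.** A *wire of order $k\ge1$* is a path built as follows. Start with two edges at height $1$. For $i=1,\dots,k-1$, add one edge down to height $2^{-i}$ and one edge at that height. Then append the mirror image of the whole path. The total resistance is
$$2\Bigl(2+\sum_{i=1}^{k-1}\tfrac32\,4^i\Bigr)=4^k.$$
Using base-four digits, we can realize the conductance $c_i$ exactly by at most $3D$ parallel wires of order at most $D$.

**Construction.** The core has two hubs $s$ and $t$, and vertices $u_i$ and $v_i$ for each item, all at height $1$.

- Join $s$ to $u_i$ by wires of total conductance $c_i$, and do the same for $t$ and $v_i$.
- With $N=3D+2$, join $u_i$ to $v_i$ by $2N$ paths of length two at height $1$. Their total conductance is $N$.
- Set $j_{u_i}=j_{v_i}=-N$ and $j_s=j_t=-1$. All other potentials are $0$.

Take the least valid $\lambda$ and the budget $K=m$. The core is series-parallel, so the graph has treewidth two. Its size is polynomial in $m$ and $D$.

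**Correctness.** Let $\Gamma_i$ consist of $u_i$, $v_i$, the midpoints of the paths between them, and the leaves of all these vertices. Put $x=1$ on its core vertices, $x=1/\lambda$ on its leaves, and $x=0$ elsewhere. Then (12) is at most $6D-2N=-4$.

Setting one leaf to zero adds $1/\lambda$. Setting one midpoint and its leaves to zero adds $2$. In both cases the form stays negative. The $m$ sets $\Gamma_i$ are disjoint, so a feasible $R$ consists of exactly one of $u_i$ and $v_i$ for each $i$.

For such an $R$, let $\mathcal I=\{i:u_i\in R\}$. The hubs lie in different components of $\mathcal G-R$. Fix $f_s$ and minimize (12) over the rest of the component of $s$.

- An item $i\in\mathcal I$ contributes $c_if_s^2$.
- For $i\notin\mathcal I$, the paths to $v_i$ contribute $Nf_{u_i}^2$, which cancels the potential at $u_i$. The minimum is then $0$, attained at $f_{u_i}=f_s$.

The total is $(\sum_{i\in\mathcal I}c_i-1)f_s^2$. The component of $t$ likewise gives $(\sum_{i\notin\mathcal I}c_i-1)f_t^2$. Both are nonnegative for all $f_s$ and $f_t$ exactly when $\mathcal I$ solves the Partition instance.

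Finally, the eigenvalue bound of Appendix A.6 shows that $\rho(\mathcal G-R)>\lambda$ implies $\rho(\mathcal G-R)\ge\lambda+(n+\lambda)^{-n}$. Solving SRM to precision $\frac12(n+\lambda)^{-n}$ therefore decides the instance. ∎

### A.8 Proof of Theorem 4.2

Put $Y=\lceil2n^2/\varepsilon\rceil$. Call $y\in\{0,\dots,Y\}^V$ a *$\lambda$-certificate* if $(Ay)_v\le\lambda y_v$ whenever $y_v>0$. By (Z3), its zero set $R$ satisfies $\rho(\mathcal G-R)\le\lambda$.

Conversely, suppose $\rho(\mathcal G-R)\le\lambda-\varepsilon/2$, and let $A'$ be the adjacency matrix of $\mathcal G-R$. The vector $x=(\lambda I-A')^{-1}\mathbf 1$ is positive, with entries at most $2\sqrt n/\varepsilon$. Then $y=\lceil nx\rceil$ satisfies
$$A'y\le n(\lambda x-\mathbf 1)+n\mathbf 1\le\lambda y.$$
Extending $y$ by zeros gives a $\lambda$-certificate with zero set $R$.

It therefore suffices to find the least positive multiple $\lambda$ of $\varepsilon/2$ that has a certificate with at most $K$ zeros. This value is at most $\lambda^*+\varepsilon$, and there are $O(n/\varepsilon)$ candidates.

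Compute a tree decomposition of width $\omega$ in time $n^{O(\omega)}$ (Arnborg et al., 1987) and make it nice. For each vertex in a bag, a state records its label $y_v$ and the sum of the labels of its already forgotten neighbors. The table stores the least number of zero labels among the forgotten vertices.

- **Leaf node.** The empty state has value $0$.
- **Introduce node.** Give the new vertex any label and the sum $0$.
- **Forget node.** Check the constraint at the forgotten vertex, using its stored sum and its neighbors in the bag. Add its label to the sums of those neighbors, and increase the value by one if the label is zero.
- **Join node.** Combine states with equal labels, adding their sums and their values.

Each edge is counted exactly once at each endpoint, so the root holds the minimum number of zeros in a $\lambda$-certificate. Each bag has $(nY)^{O(\omega)}$ states, which gives the stated running time. ∎
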